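\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{as}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\LL}{\mathcal L}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\CC}{\mathcal C}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{The minimal extinction probability of multitype controlled branching processes: survival at criticality and uncomputability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study continuous-time controlled branching processes (CBPs) with finitely many types, in which one action from a finite set applies to the whole population. Offspring numbers are bounded, death rates are positive and mean matrices are irreducible. A model is critical if the largest growth exponent of its mean under open-loop control is zero. Every open-loop policy then leads to extinction, but we show that feedback can secure survival, so that the minimal extinction probability is discontinuous in the rates. For two types we give a necessary and sufficient condition for survival at criticality and the exact decay exponent of the minimal extinction probability. For a sufficiently large fixed number of types and actions, we prove that no algorithm approximates this probability within any fixed error below $1/2$. Survival is undecidable even within a family of critical models that all have the same mean matrices.

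\vskip 0.15in
\noindent{\bf Key Words.} Multitype controlled branching processes; Minimal extinction probability; Critical case; Discontinuous phase transition; Undecidability.

\vskip 0.15in
\noindent{\bf Mathematics Subject Classification.} 60J80, 90C40, 93E20, 03D35

\section{Introduction}

The subject of this paper is the minimal extinction probability
$ep^*(x)=\inf_\pi P^\pi_x(\tau_0<\infty)$
of a continuous-time controlled branching process (CBP) with $d$ types. The controller observes the population $x\in\mathbf Z_+^d$ and selects one action, which determines the branching mechanism of every particle.

Li and Li \cite{LL} proved that minimal hitting probabilities on countable state spaces are attained by stationary policies, and gave a finite policy iteration for CBPs with one type. The reason for its success is that, at large populations, it is optimal to keep to the action with the smallest extinction root. In particular, if the same actions are available at all states, feedback is of no use and a critical model dies out. We ask whether the extinction criterion and the existence of an algorithm persist with several types.

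Several neighbouring problems are well understood. If each particle receives its own action \cite{P}, the branching property is retained, and optimal extinction probabilities can be approximated in polynomial time \cite{ESY}. For a common action without reproduction, almost sure reachability for all population sizes is decidable \cite{CFO,GMT}. Extinction under prescribed time-dependent rates is characterized in \cite{DHKP}. For state-dependent multitype models whose means approach one critical matrix, criteria of Lamperti's kind \cite{La} are given in \cite{Ad,Ke,Kl}. These results do not cover a common feedback control, which makes the particles dependent and keeps switching between different mean matrices.

Let $\lambda$ be the largest growth exponent of the mean under open-loop control. Its sign decides survival when $\lambda\ne0$ (Lemma \ref{mean}). Our results come from the case $\lambda=0$, where the controller can turn the random fluctuations of the type frequencies into growth.

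For two types we settle this case completely. We define an index $\kappa^*$ from the first two moments of the branching mechanisms. Survival is possible if and only if $\kappa^*>1$, and then $\log ep^*(x)/\log|x|\to1-\kappa^*$ (Theorem \ref{two}). An example with two actions shows that $ep^*$ can jump at $\lambda=0$.

For a large fixed number of types, we show that there is neither a decidable criterion nor an algorithm. Survival is undecidable for critical models with fixed mean matrices (Theorem \ref{fixed}). Moreover, $ep^*(x)=1$ cannot be distinguished algorithmically from $ep^*(x)\le\varepsilon$ (Theorem \ref{gap}). Thus the algorithm of \cite{LL} has no counterpart for general multitype CBPs, even an approximate one.

Earlier undecidability results concern constrained random walks \cite{Ga} and the inequality $\lambda\le0$ for switched linear systems, in discrete time \cite{BT} and in continuous time \cite{SLL}. In Theorem \ref{fixed} the mean system is fixed, so the obstruction has a different source, although we use the two-register simulation that appears in \cite{SLL}. Theorem \ref{gap} needs to separate $\lambda<0$ from $\lambda=0$, and we construct suitable matrices directly. That construction borrows Richardson's trigonometric test for integrality \cite{Ri} and matrices of the kind introduced by Soules \cite{So}. The gluing argument in Section 3 follows the idea of strict subsolutions in weak KAM theory \cite{FS}; see \cite{CGG} for the related Hamilton--Jacobi approach to $\lambda$.

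Section 2 sets up the problem and the basic tests for extinction. Section 3 treats two types. Section 4 states the results on algorithms, and Section 5 proves them.

\section{The optimization problem and basic tests}

The state space is $\mathbf Z_+^d$, the target set is $\{0\}$ and the action set $A$ is finite. States are row vectors and $|x|=\sum_i|x_i|$. Under action $a$, each particle of type $i$ is replaced by the vector $k\ne e_i$ of particles at rate $b_i(k|a)$. The generator and the mean matrix are
$$L_aW(x)=\sum_{i,k}x_ib_i(k|a)[W(x+k-e_i)-W(x)],\qquad M_a(i,j)=\sum_kb_i(k|a)(k-e_i)_j.$$
The following assumption is in force throughout.

\begin{as}\label{as}
Only finitely many rates are nonzero, $b_i(0|a)>0$ for all $i$ and $a$, and every $M_a$ is irreducible.
\end{as}

A \emph{mixture} $w$ is a probability vector on $A$. All quantities that are linear in the rates extend to mixtures by averaging. A \emph{policy} is a predictable mixture-valued process $w(t)$, and it is \emph{open-loop} if it is nonrandom. The population process $X(t)$ does not explode, since its jumps are bounded and its rates are linear. Let $\tau_0$ be its hitting time of $0$, and let $ep^*(x)$ be the infimum of $P_x^\pi(\tau_0<\infty)$ over all policies. We say that the model \emph{survives} if $ep^*(x)<1$ for all $x\ne0$, and \emph{dies out} if $ep^*\equiv1$. The letters $c,C$ denote positive constants that may change from line to line.

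Part (ii) of the next lemma is known \cite{LL,St}. It shows that allowing mixtures and memory does not change $ep^*$.

\begin{lem}\label{basic}
{\rm(i)} Under any policy, almost surely either $\tau_0<\infty$ or $|X(t)|\to\infty$. Also $ep^*(x)>0$ for all $x$.

{\rm(ii)} Some deterministic stationary policy attains $ep^*(x)$ for all $x$.
\end{lem}

\begin{proof}
Given the past, the next jump is a death with probability at least some $c>0$. So extinction from $x$ has conditional probability at least $c^{|x|}$, and L\'evy's zero-one law gives (i).

Let $\tilde p(\cdot|x,a)$ be the law of the state after a jump. Put $h_0=1_{\{0\}}$, $h_n(0)=1$ and $h_{n+1}(x)=\min_a\sum_{x'}\tilde p(x'|x,a)h_n(x')$. Under any policy the conditional law of the next state is a convex combination of the $\tilde p(\cdot|x,a)$, so $ep^*\ge h_n$ by induction. The increasing limit $h$ solves the optimality equation. A minimizing selector has extinction probability at most $h$, because that probability is the minimal nonnegative solution of its linear system.
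\end{proof}

\begin{defn}
A \emph{size function} is a function $W(x)$, defined for large $x\in\mathbf R_+^d$ and having a locally Lipschitz gradient, such that as $|x|\to\infty$
$$c|x|\le W\le C|x|,\qquad x\cdot\nabla W\ge c|x|,\qquad\nabla W=O(1),\qquad\nabla^2W=o(1).$$
It may also depend on auxiliary adapted variables that are absolutely continuous in time, provided these bounds are uniform.
\end{defn}

Under a given policy, $\LL W$ denotes $L_{w(t)}W$ plus the time derivative of $W$ through the auxiliary variables. We write $\QQ W$ for the sum defining $L_{w(t)}W$ with the increments squared. For a size function, $c|x|\le\QQ W\le C|x|$ for large $|x|$. The lower bound comes from the deaths and the Cauchy--Schwarz inequality. The following is a form of Lamperti's test \cite{La}.

\begin{lem}\label{test}
Let $W$ be a size function.

{\rm(i)} If $\kappa>1$ and $\LL W\ge\kappa\QQ W/(2W)-o(1)$ under some policy, then the model survives, and $ep^*(x)\le C_s|x|^{-s}$ for $0<s<\kappa-1$.

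{\rm(ii)} If $\kappa\ge1$, $\delta>0$ and $\LL W\le\kappa\QQ W/(2W)+O(|x|^{-\delta})$ under every deterministic stationary policy, then $ep^*(x)\ge c_s|x|^{-s}$ for $s>\kappa-1$ and $x\neq 0$. If $\kappa=1$, the model dies out.
\end{lem}

\begin{proof}
Taylor's formula gives
\begin{align*}
\LL W^{-s}&=-sW^{-s-1}\Big[\LL W-(s+1)\frac{\QQ W}{2W}+O(|x|^{-1})\Big],\\
\LL\log\log W&=\frac1{W\log W}\Big[\LL W-\Big(1+\frac1{\log W}\Big)\frac{\QQ W}{2W}+O(|x|^{-1})\Big].
\end{align*}
Stop the process at the hitting time $\tau$ of $\{|x|\le n_0\}$, with $n_0$ large.

In (i), $W^{-s}$ is a supermartingale, so $P_x(\tau<\infty)\le C|x|^{-s}$. In particular some event increases the population. By irreducibility, arbitrarily large populations can then be reached from any $x\ne0$, so the model survives.

In (ii), use an optimal stationary policy. Then $W^{-s}$ is a bounded submartingale, and it tends to $0$ on $\{\tau=\infty\}$ by Lemma \ref{basic}(i). Hence $P_x(\tau<\infty)\ge c|x|^{-s}$, and the bound follows because $ep^*>0$. If $\kappa=1$, then $\log\log W$ is a nonnegative supermartingale and cannot tend to infinity. Thus $\tau<\infty$ almost surely from every state, and Lemma \ref{basic}(i) gives extinction.
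\end{proof}

\begin{rem}\label{logtest}
We have $W\LL\log W=\LL W-\QQ W/(2W)+O(|x|^{-1})$. Therefore $\LL\log W\ge c/|x|$ implies the hypothesis of (i) for some $\kappa>1$, and $\LL\log W\le C|x|^{-3/2}$ implies that of (ii) with $\kappa=1$.
\end{rem}

For a control $w(\cdot)$ let $\Phi(s,t)$ solve $\partial_t\Phi=\Phi M_{w(t)}$ with $\Phi(s,s)=I$, and put
$$\lambda=\lim_{t\to\infty}t^{-1}\log\sup_{w(\cdot)}\|\Phi(0,t)\|.$$
The model is \emph{critical} if $\lambda=0$. In any unit time interval some action has total weight at least $1/|A|$. By irreducibility, there are constants computable from the mean matrices such that
\begin{equation}\label{pos}
c\le\Phi(t,t+1)(i,j)\le C\qquad\text{for all }i,j,t\text{ and all controls.}
\end{equation}

\begin{lem}\label{mean}
If $\lambda<0$ the model dies out, and if $\lambda>0$ it survives. If $\lambda=0$, extinction is certain under every open-loop policy.
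\end{lem}

\begin{proof}
Let $\lambda<0$, and choose $T$ with $|x\Phi(0,T)|\le|x|/2$ for all controls. Under any policy, let $\mathcal M$ be the martingale part of $X$. Then
$$X(T)=\Big(x+\int_0^Td\mathcal M(t)\,\Phi(0,t)^{-1}\Big)\Phi(0,T),$$
so $E|X(T)|\le|x|/2+C\sqrt{|x|}$. Thus $\sup_nE|X(nT)|<\infty$, and Fatou's lemma and Lemma \ref{basic}(i) give extinction.

If the matrices $\Phi(0,t)$ are unbounded, then by (\ref{pos}) one of them has all entries at least $2$. Repeating its control periodically shows that $\lambda>0$ and gives a supercritical, positively regular Galton--Watson process. This proves the second assertion. It also shows that $E|X(t)|$ is bounded under open-loop policies when $\lambda=0$, which proves the third.
\end{proof}

\section{On the survival of critical processes with two types}

\subsection{The criterion}

Let $d=2$. A finite family of $2\times2$ matrices with nonnegative off-diagonal entries is exponentially stable under arbitrary switching if and only if all its convex combinations are stable \cite{GSM}. Hence $\lambda$ is the largest Perron root of the matrices $M_w$. Suppose that $\lambda=0$. Then every $M_w$ has negative trace and nonnegative determinant, and some $M_w$ is singular.

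A \emph{critical pair} $(\mu,h)$ consists of a positive row vector and a positive column vector such that $\mu h=1$, $\mu M_{w_0}=0$ and $M_{w_0}h=0$ for some mixture $w_0$. Choose a column $g\ne0$ with $\mu g=0$, and put $N=xh$, $Z=xg$. Define $m_a,\alpha_a,\beta_a,\gamma_a$ and $\Gamma_a$ by
\begin{gather}
L_aN=m_aN+\beta_aZ,\qquad L_aZ=\alpha_aN-\gamma_aZ,\label{NZ}\\
\Gamma_a(f)=\sum_{i,k}\mu_ib_i(k|a)\big((k-e_i)f\big)^2 .\notag
\end{gather}
Note that $\Gamma_a(f)>0$ for $f\ne0$. For $w_0$ we have $m=\alpha=\beta=0$ and $\gamma>0$. Since
$$0\le\det\big((1-t)M_{w_0}+tM_a\big)=-tm_a\gamma_{w_0}+O(t^2),$$
we obtain
\begin{equation}\label{ma}
m_a=\mu M_ah\le0\qquad(a\in A).
\end{equation}
Call an action or a mixture \emph{active} if $m=0$, and \emph{resting} if $m=\alpha=\beta=0$. The signs of the trace and determinant give $\gamma_w>0$ and $\alpha_w\beta_w\le0$ for active $w$. Put
$$q=\max\{-\beta_a/\alpha_a:\ a\text{ active},\ \alpha_a\ne0\},\qquad\max\emptyset=0 .$$

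\begin{defn}\label{index}
The index $\kappa(\mu,h)$ is defined according to three cases.
\begin{description}
\item[(I)] Some active mixture has $\alpha_w=0\ne\beta_w$. Then $\kappa(\mu,h)=\infty$.
\item[(II)] Case (I) fails, and $\alpha_a$ takes both signs on active actions. Then
$$\kappa(\mu,h)=q\max_{w\ \rm resting}\frac{\Gamma_w(g)}{\Gamma_w(h)}.$$
\item[(III)] Otherwise $\kappa(\mu,h)=q\sup_{y>0}y/\psi(y)$, where $\psi$ is the solution, bounded on $(-\infty,0]$, of
\begin{equation}\label{ode}
\psi'(y)=\min_{a\ \rm resting}\frac{\Gamma_a(h)+2\gamma_ay\psi(y)}{\Gamma_a(g)}.
\end{equation}
\end{description}
Let $\kappa^*$ be the supremum of $\kappa(\mu,h)$ over all critical pairs.
\end{defn}

The index is unchanged if $g$ is rescaled or $(\mu,h)$ is replaced by $(t\mu,h/t)$. In case (II), mixing two active actions so as to cancel $\alpha$ shows that
\begin{equation}\label{prop}
\beta_a=-q\alpha_a\qquad\text{for every active }a.
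\end{equation}
In case (III) the actions in the support of $w_0$ are resting. The solutions of (\ref{ode}) that vanish at $-n$ are positive afterwards, increase with $n$, and are uniformly bounded on $[-n,-1]$. Their limit is $\psi$. It is unique because differences of solutions contract at rate at least $c|y|$ for $y<0$. By (\ref{ode}), $\psi'(y)\to\infty$ as $y\to\infty$. On $(-\infty,0]$ we have $\psi'\le C$, $\psi'=O(1+|y|)$ and $\psi''=O(1+y^2)$ almost everywhere. If there is only one resting action $a$, solving (\ref{ode}) gives
$$\kappa(\mu,h)=q\,\frac{\Gamma_a(g)}{\Gamma_a(h)}\,\max_{t>0}\frac{te^{-t^2/2}}{\int_{-\infty}^te^{-v^2/2}dv}\approx0.2945\,q\,\frac{\Gamma_a(g)}{\Gamma_a(h)}.$$

\begin{thm}\label{two}
Let $d=2$ and $\lambda=0$, and let Assumption \ref{as} hold.

{\rm(i)} If $\kappa^*\le1$, the model dies out.

{\rm(ii)} If $1<\kappa^*\le\infty$, the model survives, and
$$\lim_{|x|\to\infty}\frac{\log ep^*(x)}{\log|x|}=1-\kappa^*.$$
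\end{thm}

\begin{exa}\label{ex}
Take types $s=\pm1$, actions $u=\pm1$ and a parameter $\sigma>1/2$. A particle of type $s$ splits in two at rate $\sigma+su/2$, dies at rate $\sigma-su/2$, and changes type at rate $(4+3su)/2$. For $N=x_++x_-$ and $Z=x_+-x_-$,
$$L_uN=uZ,\qquad L_uZ=-2uN-4Z.$$
Each action alone is subcritical, and the equal mixture is the only critical one. We are in case (II), with $q=1/2$, $\Gamma(h)=2\sigma$ and $\Gamma(g)=2\sigma+8$. So $\kappa^*=1/2+2/\sigma$. The mean matrices do not depend on $\sigma$, yet the model survives exactly when $\sigma<4$.

For $\sigma=1$ we get $ep^*(x)=|x|^{-3/2+o(1)}$. Adding any $\varepsilon>0$ to the death rates gives $\lambda=-\varepsilon$ and $ep^*\equiv1$. Hence $ep^*(x)$ is discontinuous in the rates for every $x\ne0$.
\end{exa}

\subsection{Construction of the size functions}

Theorem \ref{two} follows from Lemma \ref{test} and the next two lemmas. In both proofs $y=Z/\sqrt N$, and $\omega$ is a smooth nondecreasing function equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$.

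\begin{lem}\label{lower}
If $1<\kappa<\kappa(\mu,h)$ for some critical pair, then the hypothesis of Lemma \ref{test}{\rm(i)} holds for $\kappa$.
\end{lem}

\begin{proof}
We construct a function $\xi$ with Lipschitz derivative, equal to a positive constant near $-\infty$ and to a negative constant near $+\infty$. We also choose resting mixtures $w=w(y)$ and active mixtures $v=v(y)$. They will be such that, for every $Y$, some bounded $k(y)\ge0$ satisfies
\begin{equation}\label{sub}
\Gamma_w(g)\xi'-2\gamma_wy\xi+2k\,(\beta_vy+\alpha_v\xi)\ge\kappa\Gamma_w(h),\qquad|y|\le Y.
\end{equation}

In case (II), let $w$ attain the maximum defining the index. Choose $q'<q$ with $q'\Gamma_w(g)>\kappa\Gamma_w(h)$. Take $\xi=q'y$ near $0$, with $\xi<qy$ for all $y>0$ and $\xi>qy$ for all $y<0$. Near $0$, (\ref{sub}) holds with $k=0$. Elsewhere take an active action $v$ with $\alpha_vy<0$. By (\ref{prop}), $\beta_vy+\alpha_v\xi=\alpha_v(\xi-qy)>0$, so a large $k$ suffices.

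In case (III) we have $q>0$. Let $v$ attain $q$, and choose the sign of $g$ so that $\alpha_v<0$. Choose $\kappa'>\kappa$ and $y_1>0$ with $\kappa'\psi(y_1)<qy_1$. Let $w(y)$ attain the minimum in (\ref{ode}), and put
$$\xi(y)=\kappa'\psi(y)\omega(y/y_0)+\eta,\qquad y\le y_1 .$$
Then $\Gamma_w(g)\xi'-2\gamma_wy\xi\ge\kappa'\omega(y/y_0)\Gamma_w(h)-2\gamma_w\eta y$. Take $\eta>0$ small and then $y_0$ large. This gives (\ref{sub}) with $k=0$ for $y\le y_1$, and also $\xi(y_1)<qy_1$. Continue $\xi$ below the line $qy$ to a negative constant. For $y\ge y_1$ a large $k$ again suffices.

In case (I), take an active mixture $v$ with $\alpha_v=0\ne\beta_v$, and choose the sign of $g$ so that $\beta_v>0$. Repeat the last construction with $y_1=1$ and any $\kappa'>\kappa$, using $w_0$ alone in (\ref{ode}). Any continuation of $\xi$ to a negative constant will do, since $\beta_vy>0$ for $y\ge1$.

Now put $W=N+\int_0^y\xi$, which is a size function. Set $k=0$ for $|y|>Y$, and for large $N$ use the mixture $(1-kN^{-1/2})w+kN^{-1/2}v$. For $|y|\le Y$, (\ref{NZ}) and Taylor's formula show that $2\LL W$ is the left side of (\ref{sub}) plus $O(N^{-1/2})$, and that $\QQ W/W=\Gamma_w(h)+O(N^{-1/2})$. For $|y|>Y$, with $Y$ large, $\xi$ is constant and $\LL W\ge c|y|-O(N^{-1/2})$, while $\QQ W/W\le C$. Here $c$ and $C$ do not depend on $Y$, so a large $Y$ completes the proof.
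\end{proof}

\begin{lem}\label{upper}
If $\kappa^*<\infty$, then the hypothesis of Lemma \ref{test}{\rm(ii)} holds with $\kappa=\max(\kappa^*,1)$ and $\delta=1/8$.
\end{lem}

\begin{proof}
Case (I) does not occur. We need a size function such that, for all actions $a$,
\begin{equation}\label{goal}
L_aW\le\kappa\,\QQ W/(2W)+O(|x|^{-1/8}).
\end{equation}
The \emph{direction} of $x$ is $\theta=x_2/|x|$. Let $\CC\subset(0,1)$ be the set of directions of the vectors $\mu$ in critical pairs. A positive function $V$, homogeneous of degree one, is \emph{strict} at $\theta$ if $(xM_a)\cdot\nabla V(x)<0$ for all $a$ and all $x$ of direction $\theta$.

\emph{Step 1: the set $\CC$.} If $(\mu,h)$ is a critical pair and $\mu M_w=0$, then $m_w=\alpha_w=0$. Hence $\beta_w=0$ and $M_wh=0$. So $\mu$ determines $h$.

Each such $\mu$ is annihilated by a mixture of at most two actions, since two active actions suffice to cancel $\alpha$. On the segment between $M_a$ and $M_{a'}$ the determinant has at most two zeros or vanishes identically. In the latter case $M_a$ and $M_{a'}$ have rank one and share a left or a right null vector. It follows that $\CC$ is a finite union of points and closed intervals, and that $h$ can be taken constant on each component $J$.

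Suppose that an active action has $\beta_a=0\ne\alpha_a$. Its mixtures $w$ with $w_0$ are singular, with left null direction $Z/N=\alpha_w/\gamma_w$. So $\CC$ extends from $\mu$ to the side where $Z$ has the sign of $\alpha_a$. This leaves three possibilities for $J$.
\begin{description}
\item[(A)] $J$ is a point in case (II). Then $q>0$.
\item[(B)] $J$ is a point in case (III). Choose the sign of $g$ so that $\alpha_a\le0$ for active $a$. For these actions $\alpha_a<0$ implies $\beta_a>0$.
\item[(C)] $J$ is a nondegenerate interval. At each endpoint choose $g$ so that $Z>0$ on the outer side. The mixtures belonging to interior points of $J$ are active at the endpoint, with $\alpha_w<0=\beta_w$. Case (II) would give $q=0$ and extend $J$ outwards. So the endpoint is in case (III), and $\alpha_a\le0$ for all active $a$.
\end{description}

In Steps 2 and 3 we construct functions $V_J$ and $W_J$ for directions near $J$. The function $V_J$ is homogeneous and strict off $J$, and $W_J$ satisfies (\ref{goal}). The difference $W_J-V_J$ is $O(\sqrt N)$, and its first and second derivatives are $o(1)$. Near a critical pair, inactive actions give both functions a drift at most $-cN$, so only active actions need attention.

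\emph{Step 2: possibility {\rm(A)}.} Put $V_J=(N^2+qZ^2)^{1/2}$. By (\ref{prop}), $(xM_a)\cdot\nabla V_J=-q\gamma_aZ^2/V_J$ for active $a$, which gives strictness. Every active mixture with $\alpha_w=0$ satisfies $q\Gamma_w(g)\le\kappa\Gamma_w(h)$. By linear programming duality there is a real $t$ such that
$$\tfrac12q\Gamma_a(g)+t\alpha_a\le\tfrac12\kappa\Gamma_a(h)\qquad\text{for all active }a.$$
For $W_J=V_J+tZ/N$ we have
$$L_aW_J=-\frac{q\gamma_aZ^2}{V_J}+\frac{q\Gamma_a(g)}2+t\alpha_a+O\Big(\frac{1+|Z|}N\Big),\qquad\frac{\QQ W_J}{W_J}=\Gamma_a(h)+O\Big(\frac{1+|Z|}N\Big).$$
Since $C(1+|Z|)-cZ^2$ is bounded above, (\ref{goal}) follows.

\emph{Step 3: possibilities {\rm(B)} and {\rm(C)}.} Work at the point $J$, or at one endpoint of $J$. Write $Z_\pm=\max(\pm Z,0)$. Active actions satisfy $0\le\beta_a\le q|\alpha_a|$, and $\kappa\psi(y)\ge qy$ for all $y$.

Choose $y_1>0$ with $q':=\kappa\psi'(y_1)>q$. Let $\xi=\kappa\psi$ on $(-\infty,y_1]$, and continue $\xi$ along its tangent line. Then
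\begin{equation}\label{xi}
\xi\ge\max(qy,0),\qquad\xi'\le C,\qquad\Gamma_a(g)\xi'-2\gamma_ay\xi\le\kappa\Gamma_a(h)\quad(a\text{ resting}).
\end{equation}
The last inequality persists beyond $y_1$ because $\xi'$ is constant there and $y\xi$ increases. Put
$$n=N^{1/8},\qquad\xi_N(t)=\big(\xi(t)+N^{-1/4}\big)\,\omega(t/n),\qquad H(N,Z)=\int_{-\infty}^{y}\xi_N(t)\,dt .$$
We claim that, for active $a$, small $|Z|/N$ and large $N$,
\begin{equation}\label{claim}
L_a(N+H)\le-\beta_aZ_-+\tfrac12\kappa\Gamma_a(h)1_{\{|y|\le3n\}}+O(1/n).
\end{equation}

For $y<-3n$ this is immediate, as $H$ vanishes nearby.

For $|y|\le3n$, the bounds on $\psi,\psi',\psi''$ give
$$\partial_ZH=\xi_N/\sqrt N,\qquad\partial_Z^2H=\xi_N'/N=O(n/N),\qquad\partial_NH=O(N^{-3/4}).$$
All other second and third derivatives are $O(N^{-5/4})$. Hence
$$L_a(N+H)=\sqrt N(\beta_ay+\alpha_a\xi_N)-\gamma_ay\xi_N+\tfrac12\Gamma_a(g)\xi_N'+O(1/n).$$
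Here $\xi_N'=\omega\xi'+O(1/n)$ and $y\xi_N=\omega y\xi+O(1/n)$, with $\omega=\omega(y/n)$. For resting $a$, (\ref{claim}) follows from (\ref{xi}). If $\alpha_a<0$ and $y\ge0$, the right side is at most $C-|\alpha_a|N^{1/4}<0$. If $\alpha_a<0$ and $y<0$, then $\gamma_a|y|\le|\alpha_a|\sqrt N/2$, and the right side is at most
$$\beta_aZ+\big(C-\tfrac12|\alpha_a|N^{1/4}\big)\omega+O(1/n)\le-\beta_aZ_-+O(1/n).$$

For $y>3n$ we have
$$H=\frac{q'Z^2}{2N}+C_1ZN^{-1/2}+ZN^{-3/4}+H_0(N),$$
where $C_1$ is a real constant and $H_0^{(j)}(N)=O(nN^{-j})$. So $\partial_ZH=(q'+o(1))Z/N$ and $\partial_NH=O(Z^2/N^2)$, and the second derivatives are $O(1/N)$. For resting $a$ we get $L_a(N+H)\le-cy^2+C<0$. For $\alpha_a<0$ we get $L_a(N+H)\le-cZ+C<0$, because $q'>q$. This proves (\ref{claim}).

In (B), put $T=Z_-^3/N^2$ and
$$V_J=N+\frac{q'Z_+^2}{2N}+T,\qquad W_J=N+H+T .$$
Since $\beta_a>0$ whenever $\alpha_a\ne0$, for small $|Z|/N$ we have
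\begin{equation}\label{cubic}
(xM_a)\cdot\nabla T\le\tfrac12\beta_aZ_--3\gamma_aZ_-^3/N^2 .
\end{equation}
The remaining part of $L_aT$ is $O((1+Z_-)/N)$. Therefore $L_aT\le\frac12\beta_aZ_-+O(N^{-1/2})$. Also $\QQ W_J/W_J=\Gamma_a(h)+O(1/n)$ for $|y|\le3n$. So (\ref{claim}) gives (\ref{goal}). Strictness of $V_J$ follows from (\ref{cubic}) when $Z<0$. When $Z>0$ it follows from
$$(xM_a)\cdot\nabla V_J=(\beta_a+q'\alpha_a)Z-\frac{q'\gamma_aZ^2}N-\frac{q'\beta_aZ^3}{2N^2}<0.$$

In (C), use the same $N=xh$ at both endpoints. Let $W_J$ be $N$ plus the two functions $H$, and let $V_J$ be $N$ plus the two terms $q'Z_+^2/(2N)$. For large $N$ the two functions $H$ have disjoint supports. The preceding estimates apply where $y\ge-3n$ at either endpoint. In between, $L_aW_J=xM_ah\le0$ by (\ref{ma}).

\emph{Step 4: gluing.} For $x=(1-\theta,\theta)$ put $r_a=xM_a\one$ and $f_a=(xM_a)_2-\theta r_a$. The function $|x|e^{\phi(\theta)}$ is strict at $\theta$ exactly when $r_a+\phi'(\theta)f_a<0$ for all $a$.

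Let $\theta\notin\CC$. No mixture has $f_w=0\le r_w$, since $x$ would then be a Perron vector with eigenvalue $r_w=0$. Separating the compact convex set $\{(f_w,r_w)\}$ from the ray $\{0\}\times[0,\infty)$ gives a value of $\phi'(\theta)$ that is strict. Strictness is open in $\theta$ and convex in $\phi'$. A partition of unity applied to $\phi'$ thus gives a homogeneous $V$ that is strict on $[0,1]\setminus\CC$ and equals a positive multiple $k_JV_J$ near each $J$. Set
$$W=V+\sum_Jk_J\chi_J(\theta)(W_J-V_J),$$
where the smooth cutoff $\chi_J$ equals $1$ near $J$ and is supported where $V=k_JV_J$. This is a size function. Near $J$ it equals $k_JW_J$ and satisfies (\ref{goal}). On the remaining compact set of directions, $L_aW=(xM_a)\cdot\nabla V+o(|x|)\le-c|x|$.
\end{proof}

\section{On the existence of an algorithm}

We use the following form of the Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma}. There are fixed $r$ and $D$ for which no algorithm decides whether a polynomial $P\in\mathbf Z[n_1,\dots,n_r]$ of degree at most $D$ has a zero in positive integers. Below, $P$ ranges over these polynomials, and a \emph{root} means such a zero.

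A model is \emph{binary} if its rates are rational and every event is a death, a change of type, or a split into two particles of the parent's type. All models below satisfy Assumption \ref{as}. The numbers of types and actions are large but do not depend on $P$.

\begin{thm}\label{fixed}
There is a fixed finite family of rational mean matrices with $\lambda=0$ that has the following property. From $P$ one can compute a binary model with these mean matrices, which survives if $P$ has a root and dies out otherwise.
\end{thm}

\begin{thm}\label{gap}
There are fixed numbers of types and actions for which, from $P$, one can compute a binary model and an integer $C_P$ such that:

{\rm(i)} if $P$ has a root, then $ep^*\equiv1$;

{\rm(ii)} if $P$ has no root, then $ep^*(x)\le C_P/|x|$ for all $x\ne0$.
\end{thm}

Both theorems are proved in the Appendix.

\begin{cor}
For sufficiently large fixed numbers of types and actions, the following hold.

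{\rm(i)} For no $\varepsilon<1/2$ is there an algorithm which, given a binary model and a state $x$, computes $ep^*(x)$ within $\varepsilon$.

{\rm(ii)} Neither the binary models that survive nor those that die out form a recursively enumerable set.
\end{cor}

\begin{proof}
Actions can be repeated, and a type can be split into equivalent copies that change into one another, without altering $ep^*$. So both theorems apply to all larger numbers of types and actions. For (i), take $|x|>C_P/(1-2\varepsilon)$ in Theorem \ref{gap}. An approximation of $ep^*(x)$ would then decide whether $P$ has a root. For (ii), the polynomials without a root are not recursively enumerable. Theorem \ref{gap} reduces them to survival, and Theorem \ref{fixed} reduces them to extinction.
\end{proof}

\section{Appendix}

Both proofs attach a sign to each type, as in Example \ref{ex}. Let $G_a$ be $d_0\times d_0$ matrices with positive off-diagonal entries, and let $k_0\in\{1,3\}$. The \emph{signed model} has types $(i,s)$ and actions $(a,u)$, where $s,u=\pm1$. A particle of type $(i,s)$
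\begin{itemize}
\item becomes $(j,s)$ at rate $G_a(i,j)$ for $j\ne i$, and becomes $(i,-s)$ at rate $(4+k_0su)/2$;
\item splits in two at rate $\sigma(i,a)+(G_a\one)_i+su/2$, and dies at rate $\sigma(i,a)-su/2$.
\end{itemize}
The numbers $\sigma(i,a)$ will make all these rates positive. Write $x=(x_+,x_-)$ and $Y^\pm=x_+\pm x_-$. The drifts are
\begin{equation}\label{signed}
L_{(a,u)}Y^+=Y^+G_a+uY^-,\qquad L_{(a,u)}Y^-=Y^-G_a-(k_0-1)uY^+-4Y^-.
\end{equation}
They do not depend on $\sigma$. Each mean flow is the tensor product of a flow of the $G_a$ and a flow of
$$N'=uZ,\qquad Z'=-(k_0-1)uN-4Z,\qquad|u|\le1 .$$
The latter flows are uniformly bounded: for $k_0=3$ the form $N^2+Z^2/2$ does not increase, and for $k_0=1$ the coordinate $Z$ decays exponentially. For $u=0$ they preserve $N$. So the signed model has the same exponent $\lambda$ as the family $(G_a)$.

\subsection*{A. Proof of Theorem \ref{fixed}}

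The mean flow will carry $r$ counters, and $P$ will enter only through the variances.

\emph{Step 1: the mean matrices.} Let $E$ be the dual of the space of polynomials of degree at most $2D$ in $r$ variables. Let $\delta_n\in E$ be evaluation at $n$, and let $S_j$ be the linear map with $S_j\delta_n=\delta_{n+e_j}$. On $\mathbf R\oplus E\oplus E$, with points $(m,\rho_0,\rho_1)$, consider the system $m'=0$, $\rho_0'=-\rho_0$, $\rho_1'=-\rho_1$. The actions add the following terms to $(\rho_0',\rho_1')$:
$$\begin{array}{ll}
\text{load}:\ \varepsilon(m\delta_{(1,\dots,1)},\,0),&\quad j\in\{1,\dots,r\}:\ \varepsilon(-\rho_0,\,S_j\rho_0),\\[2pt]
\text{return}:\ \varepsilon(\rho_1,\,-\rho_1),&\quad\text{wait and read}:\ (0,0).
\end{array}$$
Identify this space rationally with the row vectors of length $d_0$, so that $m$ is the sum of the coordinates and $(1,0,0)$ is the uniform probability vector. The resulting matrices have zero row sums and the form $G_a=d_0^{-1}\one\one^T-I+O(\varepsilon)$. Fix a small rational $\varepsilon>0$ such that their off-diagonal entries are positive and
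\begin{equation}\label{diss}
vG_av^T\le-\tfrac12\|v\|^2\qquad\text{whenever }v\one=0,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. Their flows are stochastic matrices, so $\lambda=0$.

Given $P$, let $f$ be the column vector representing $(m,\rho_0,\rho_1)\mapsto\eta\rho_0(1-2P^2)$. Choose the rational $\eta>0$ so that all $|f(i)|\le1$. Put $f_{\rm read}=f$, and $f_a=0$ for the other actions. Take the signed model with $k_0=3$ and $\sigma(i,a)=4-f_a(i)$.

Consider probability vectors that solve
\begin{equation}\label{filter}
\vartheta'=\vartheta G_{a(t)}.
\end{equation}

Suppose that $P$ has no root and $\vartheta(0)$ is uniform. Under any control, $\rho_0$ and $\rho_1$ remain in the closed convex cone generated by the $\delta_n$ with positive integer $n$. Since $1-2P(n)^2<0$ at these points,
\begin{equation}\label{no}
\vartheta(t)f_{a(t)}\le0\qquad\text{for all }t.
\end{equation}

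Suppose instead that $P(n)=0$. Load for time $1$. For each step $e_j$ of an increasing lattice path from $(1,\dots,1)$ to $n$, apply $j$ for time $\tau$ and then return for time $\tau$. Finally read for time $1$ and wait for time $T$. If we start from the uniform vector, then $e^t\rho_0(t)$ at the beginning of the reading tends to a positive multiple of $\delta_n$ as $\tau\to\infty$. So the integral of $\vartheta f_a$ is positive for a fixed large $\tau$. Repeat this schedule periodically. As $T\to\infty$, the initial value of the periodic solution of (\ref{filter}) tends to the uniform vector. Hence, for large $T$, the periodic function $\vartheta(t)f_{a(t)}$ has a positive average $\bar f$.

\emph{Step 2: drift estimates.} Let $\vartheta$ solve (\ref{filter}) along the actions actually used, and treat it as an auxiliary variable. Put
\begin{gather*}
N=Y^+\one,\qquad Z=Y^-\one,\qquad V=(N^2+Z^2/2)^{1/2},\\
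\Delta=\|Y^+-N\vartheta\|^2+\tfrac12\|Y^--Z\vartheta\|^2,\qquad B=\Delta V^{-5/2}.
\end{gather*}
Let $\bar\sigma$ be the average of $\sigma(i,a)$ over the population. Then $\bar\sigma=4-\vartheta f_a+O(\sqrt\Delta/N)$, and
$$\QQ N=2\bar\sigma N,\qquad\QQ Z=(2\bar\sigma+8)N+6uZ .$$
Taylor's formula gives
$$\LL\log V=-\frac{2Z^2}{V^2}+\frac{\vartheta f_a}{2N}+O\Big(\frac{1+|Z|+\sqrt\Delta}{N^2}\Big).$$
By the arithmetic--geometric mean inequality, the error is at most $Z^2/(2V^2)+B+O(N^{-3/2})$ in absolute value.

The vectors $Y^+-N\vartheta$ and $Y^--Z\vartheta$ have zero sum, and their drifts obey the linear equations (\ref{signed}). In the first-order drift of $\Delta$ the terms containing $u$ cancel, so by (\ref{diss}) that drift is at most $-\Delta$. The function $B$ is smooth and homogeneous of degree $-1/2$ in $x$. Hence
$$\LL B\le-B+5BZ^2/V^2+O(N^{-3/2}),\qquad B=O(N^{-1/2}).$$
For large $N$ it follows that
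\begin{align}
\LL(\log V+B)&\le\frac{\vartheta f_a}{2N}+O(N^{-3/2}),\label{up}\\
\LL(\log V-B)&\ge\frac{\vartheta f_a}{2N}-\frac{3Z^2}{V^2}-O(N^{-3/2}).\label{down}
\end{align}

\emph{Step 3: conclusion.} If $P$ has no root, apply (\ref{no}), (\ref{up}) and Remark \ref{logtest} to the size function $Ve^B$. The model dies out.

If $P$ has a root, use the periodic $a(t)$ and $\vartheta(t)$ of Step 1. Take $u=1$ when $Z\ge0$ and $u=-1$ otherwise. For $Z\ne0$ the first-order drift of $|Z|/V$ is at most $-2N/V\le-4/3$. So $S=|Z|^3/V^3$ satisfies
$$\LL S\le-4Z^2/V^2+O\big((1+|Z|)/N^2\big).$$
Let $\chi$ be a periodic function with $\chi'=(\bar f-\vartheta f_a)/2$. Then $\LL(\chi/N)=\chi'/N+O((1+|Z|)/N^2)$. By (\ref{down}), the size function $W=V\exp(-B-S+\chi/N)$ satisfies
$$\LL\log W\ge\frac{\bar f}{2N}-O(N^{-3/2}).$$
By Remark \ref{logtest}, the model survives.\qed

\subsection*{B. Proof of Theorem \ref{gap}}

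Two lemmas produce matrices with $\lambda<0$ if $P$ has a root and $\lambda=0$ otherwise. Survival at criticality then turns this distinction into a gap in $ep^*$.

\begin{lem}\label{curve}
From $P$ one can compute an integer $R\ge1$ and a nonnegative rational polynomial $\Lambda$ on $\mathbf R^m\times\mathbf R^m$ of degree at most $D'$, where $m$ and $D'$ do not depend on $P$, with the following properties.

{\rm(i)} If $P$ has a root, no bounded $C^1$ curve $\gamma$ on $[0,\infty)$ satisfies $\Lambda(\gamma,\gamma')\equiv0$.

{\rm(ii)} If $P$ has no root, some $C^2$ curve satisfies this equation, and all coordinates of $\gamma,\gamma',\gamma''$ are bounded by $R$.
\end{lem}

\begin{proof}
The curve has real coordinates $\varpi,s,\tau_j,\theta_j$ and complex coordinates $o_j,\phi_j,v_j$, for $1\le j\le r$. Let $p_j$ be the $j$th prime, and put
$$\Theta=\prod_j\theta_j,\qquad F=\big(\Theta^DP(1/\theta_1,\dots,1/\theta_r)\big)^2+\sum_j|\phi_j-\theta_j^5|^2 .$$
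The function $F$ is a polynomial. Consider the equations
\begin{gather}
\tau_j^2=p_j,\qquad o_j'=\mathrm i\tau_jo_j,\qquad|o_j|^2=1,\qquad2\theta_j=1+\operatorname{Re}o_j,\label{e1}\\
\varpi'=0,\qquad\theta_j^2\phi_j'=(5\theta_j-\mathrm i\varpi)\theta_j'\phi_j,\qquad\phi_j-\theta_j^5=(1-\theta_j)(1-2\theta_j)v_j,\label{e2}\\
sF=\Theta^{6D+33}.\label{e3}
\end{gather}
Let $\Lambda$ be the sum of the squared moduli of the differences of their two sides.

(i) Take a $C^1$ solution. The numbers $\sqrt{p_j}$ are rationally independent. By (\ref{e1}) and Kronecker's theorem, $\{\theta(t):t\ge t_0\}$ is dense in $[0,1]^r$ for every $t_0$. Between consecutive zeros of $\theta_j$, (\ref{e2}) gives $\phi_j=K\theta_j^5e^{\mathrm i\varpi/\theta_j}$ for a constant $K$. On such an interval $\theta_j$ takes the values $1$ and $1/2$, so $Ke^{\mathrm i\varpi}=Ke^{2\mathrm i\varpi}=1$. Thus $K=1$ and $\varpi\in2\pi\mathbf Z$.

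If $P(n)=0$, take times tending to infinity at which $\theta\to(1/n_1,\dots,1/n_r)$. Along them $F\to0$, while $\Theta$ has a positive limit. By (\ref{e3}), $s$ is unbounded.

(ii) Take $\tau_j=\sqrt{p_j}$, $o_j=e^{\mathrm i\tau_jt}$, $\varpi=2\pi$ and $\phi_j=\theta_j^5e^{2\pi\mathrm i/\theta_j}$, with $\theta_j$ and $v_j$ given by the equations. Both $\phi_j$ and $v_j$ are $C^2$ functions of $\theta_j\in[0,1]$.

For $\Theta>0$, let $n$ be an integer vector nearest to $z=(1/\theta_j)_j$, and let $\rho=\max_j|z_j-n_j|$. Then $|P(n)|\ge1$ and $|P(z)-P(n)|\le C\Theta^{-D}\rho$. So either $|P(z)|\ge1/2$ or $\rho\ge\Theta^D/(2C)$. Moreover
$$\max_j|\phi_j-\theta_j^5|=\max_j2\theta_j^5|\sin\pi z_j|\ge4\Theta^5\rho .$$
In both cases $F\ge c\,\Theta^{2D+10}$, with $c$ computable from $P$. Therefore $s=\Theta^{6D+33}/F$ and its first two derivatives in $\theta$ are $O(\Theta)$, with computable constants. Extending $s$ by zero where $\Theta=0$ gives the required curve and the bound $R$.
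\end{proof}

\begin{lem}\label{matrices}
From $P$ one can compute rational matrices $G_a$ with positive off-diagonal entries, of fixed size and number, with the following properties. If $P$ has a root, then $\lambda<0$. If $P$ has no root, there are an open-loop control $w(t)$ and probability vectors $x(t)$, $t\ge0$, with $x'=xG_{w(t)}$.
\end{lem}

\begin{proof}
For $0<\varepsilon\le1/2$ consider the system
\begin{equation}\label{lin}
z'=-z+\varepsilon y,\qquad y'=-y+\varepsilon a,\qquad a\in[-1,1]^m,
\end{equation}
with state $\zeta=(z,y)$. It leaves the cube $[-1,1]^{2m}$ invariant. Under a common control, distances in the maximum norm contract at least by the factor $e^{-t/2}$. Put
$$\varsigma=\frac{\varepsilon^2}{4R},\qquad\ell(z,y)=\Lambda\Big(\frac z\varsigma,\frac{\varepsilon y-z}\varsigma\Big).$$
On the space of polynomials in $\zeta$ of degree at most $D'$, whose dimension we call $d_0$, define
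$$T_af=(\varepsilon y-z)\cdot\nabla_zf+(\varepsilon a-y)\cdot\nabla_yf-\eta f(0)\,\ell .$$
The actions are the vertices $a\in\{-1,1\}^m$. Since $T_a$ is affine in $a$, mixtures correspond to points of $[-1,1]^m$.

\emph{Positivity.} Take nested partitions of $\{1,\dots,d_0\}$, indexed by $k=0,\dots,D'$, such that the $k$th has as many blocks as there are monomials of degree at most $k$. Let $E_k$ be the matrix that averages over its blocks. The symmetric matrix $G=\sum_{k<D'}(E_k-I)$ has positive off-diagonal entries. Its eigenvalue $-k$ has multiplicity equal to the number of monomials of degree $k$.

We can therefore identify polynomials rationally with column vectors, so that $1$ becomes $\one$ and the operator $-\zeta\cdot\nabla$ becomes $G$. Linear functionals become row vectors, and the evaluation $\delta_0$ becomes the uniform vector. Let $G_a$ be the matrix of $T_a$.

Fix a small rational $\varepsilon$, independent of $P$, with two properties: for $\eta=0$ the $G_a$ have positive off-diagonal entries, and $\delta_\zeta$ is a positive vector for $\zeta\in[-\varepsilon,\varepsilon]^{2m}$. Then compute a rational $\eta>0$ that keeps these entries positive and makes $\eta\ell$ and its Lipschitz constant at most $1/16$ on the cube.

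\emph{No root.} Take $\gamma$ from Lemma \ref{curve}(ii), and put
$$z=\varsigma\gamma,\qquad y=\varsigma(\gamma+\gamma')/\varepsilon,\qquad a=\varsigma(\gamma+2\gamma'+\gamma'')/\varepsilon^2 .$$
This is a solution of (\ref{lin}) in $[-\varepsilon,\varepsilon]^{2m}$ along which $\ell=0$. Hence $x(t)=\delta_{\zeta(t)}$ is a probability vector and solves $x'=xG_{a(t)}$.

\emph{A root.} Fix any control and any solution $\zeta$ of (\ref{lin}) in the cube. Let $x'=xG_{a(t)}$ with $x(0)=\delta_{\zeta(0)}$. Let $\zeta_s$ be the solution of (\ref{lin}) that starts from $0$ at time $s$. Write $n(t)=x(t)\one$ and $e(t)=\eta\,x(t)\ell$, so that $n'=-e$. Duhamel's formula gives
\begin{equation}\label{duh}
x(t)=\delta_{\zeta(t)}-\int_0^te(s)\delta_{\zeta_s(t)}ds=n(t)\delta_{\zeta(t)}-\int_0^te(s)\big(\delta_{\zeta_s(t)}-\delta_{\zeta(t)}\big)ds .
\end{equation}
Put $J(t)=\int_0^t|e(s)|\exp(-(t-s)/2)\,ds$ and $l(t)=\eta\ell(\zeta(t))\in[0,1/16]$. By (\ref{duh}), $|e-ln|\le J/16$. So, almost everywhere,
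$$|n|'\le-l|n|+\frac J{16},\qquad J'\le l|n|-\frac{7J}{16},\qquad\Big(|n|+\frac J2\Big)'\le-\frac l2\Big(|n|+\frac J2\Big).$$
Using (\ref{duh}) again, we obtain $|x(t)|\le C\exp(-\frac12\int_0^tl)$.

The solutions of (\ref{lin}) in the cube form a compact set for locally uniform convergence. None of them has $\ell\equiv0$, by Lemma \ref{curve}(i) applied to $z/\varsigma$. Hence there are $T,c>0$ with $\int_0^Tl\ge c$ for all of them. Thus $x(t)$ decays exponentially, uniformly in the control. The vectors $\delta_{\zeta(0)}$ span all row vectors, so $\lambda<0$.
\end{proof}

To prove the theorem, take the signed model built on these matrices, with $k_0=1$ and a constant integer $\sigma$ that makes all splitting and death rates at least $1$. If $P$ has a root, then $\lambda<0$, and Lemma \ref{mean} gives (i).

Suppose that $P$ has no root. Let $w(t)$ and $x(t)$ be as in Lemma \ref{matrices}, and let $\Phi$ be the flow of $G_{w(t)}$. The column $p_T(t)=\Phi(t,T)\one$ satisfies $x(t)p_T(t)=1$. For $t\le T-1$ the ratios of its coordinates are bounded, by (\ref{pos}). Letting $T\to\infty$ along a subsequence gives a function $p$ with
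$$p'=-G_{w(t)}p,\qquad C^{-1}\le p_i(t)\le C,$$
where $C$ is computable from the matrices. Put $N=Y^+p(t)$ and $Z=Y^-p(t)$, so that $|Z|\le N$. Use $w(t)$ for the first component of the action. Take $u=1$ when $Z\ge0$ and $u=-1$ otherwise. By (\ref{signed}),
$$\LL N=|Z|,\qquad\LL Z=-4Z .$$
The jumps of $N$ and $Z$ are bounded, their total rate is $O(N)$, and the deaths give $\QQ Z\ge cN$.

Let $U=(Z^2+N)^{1/2}$ and $W=N+U/8$, which is a size function. We have $\partial_Z^2U=N/U^3$, and all other second and third derivatives of $U$ are $O(1/N)$. Therefore, for large $N$,
$$\LL W\ge|Z|-\frac{Z^2}{2U}+\frac{cN^2}{U^3}-C\ge\frac{|Z|}2+\frac{cN^2}{U^3}-C\ge c\sqrt N .$$
For the last step, consider $|Z|\le\sqrt N$ and $|Z|>\sqrt N$ separately. Since $\QQ W/W$ is bounded, the proof of Lemma \ref{test}(i) shows that $1/W$ is a supermartingale until $|X|\le n_0$. Hence $ep^*(x)\le C_P/|x|$.

The numbers $n_0$ and $C_P$ depend only on the rates and the bounds for $p$, through the explicit estimates above. They can thus be computed from $P$ without knowing whether it has a root. This proves (ii).\qed

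\begin{thebibliography}{99}\small
\bibitem{Ad} E. Adam, Criterion for unlimited growth of critical multidimensional stochastic models, Adv. Appl. Probab. 48 (2016); arXiv:1502.04046.
\bibitem{BT} V. D. Blondel and J. N. Tsitsiklis, The boundedness of all products of a pair of matrices is undecidable, Systems Control Lett. 41 (2000), 135--140.
\bibitem{CGG} V. Calvez, P. Gabriel and S. Gaubert, Non-linear eigenvalue problems arising from growth maximization of positive linear dynamical systems, Proc. 53rd IEEE Conference on Decision and Control, 2014.
\bibitem{CFO} T. Colcombet, N. Fijalkow and P. Ohlmann, Controlling a random population, arXiv:1911.01195.
\bibitem{DHKP} D. Dolgopyat, P. Hebbar, L. Koralov and M. Perlman, Multi-type branching processes with time-dependent branching rates, J. Appl. Probab. 55 (2018), 701--727.
\bibitem{ESY} K. Etessami, A. Stewart and M. Yannakakis, Polynomial time algorithms for branching Markov decision processes and probabilistic min(max) polynomial Bellman equations, arXiv:1202.4798.
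\bibitem{FS} A. Fathi and A. Siconolfi, Existence of $C^1$ critical subsolutions of the Hamilton--Jacobi equation, Invent. Math. 155 (2004), 363--388.
\bibitem{Ga} D. Gamarnik, On deciding stability of constrained homogeneous random walks and queueing systems, Math. Oper. Res. 27 (2002), 272--293.
\bibitem{GMT} H. Gimbert, C. Mascle and P. Totzke, Optimally controlling a random population, ICALP 2026; arXiv:2411.15181.
\bibitem{GSM} L. Gurvits, R. Shorten and O. Mason, On the stability of switched positive linear systems, IEEE Trans. Automat. Control 52 (2007), 1099--1103.
\bibitem{Ke} G. Kersting, On recurrence and transience of multivariate near-critical stochastic processes, arXiv:1605.04064.
\bibitem{Kl} F. C. Klebaner, Asymptotic behavior of near-critical multitype branching processes, J. Appl. Probab. 28 (1991), 512--519.
\bibitem{La} J. Lamperti, Criteria for the recurrence or transience of stochastic process I, J. Math. Anal. Appl. 1 (1960), 314--330.
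\bibitem{LL} Y. Li and J. Li, The minimal hitting probability of continuous-time controlled Markov systems with countable states, arXiv:2408.03645.
\bibitem{Ma} Yu. V. Matiyasevich, Hilbert's Tenth Problem, MIT Press, 1993.
\bibitem{P} S. R. Pliska, Optimization of multitype branching processes, Management Sci. 23 (1976), 117--124.
\bibitem{Ri} D. Richardson, Some undecidable problems involving elementary functions of a real variable, J. Symbolic Logic 33 (1968), 514--520.
\bibitem{SLL} I. O. Shevchenko, J. Liu and X. Liu, Uniform stability of continuous-time switched linear systems is undecidable, arXiv:2612.44214.
\bibitem{So} G. W. Soules, Constructing symmetric nonnegative matrices, Linear Multilinear Algebra 13 (1983), 241--251.
\bibitem{St} R. E. Strauch, Negative dynamic programming, Ann. Math. Statist. 37 (1966), 871--890.
\end{thebibliography}
\end{document}
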